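# A Short Proof of the Limit Theory for Nonparametric Standard Errors

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Chu, Jacho-Chávez and Linton (2020) state central limit theorems for five residual-based estimators of the asymptotic variance of the Nadaraya-Watson estimator. The proof of their main theorem rests on an entropy bound and a uniform convergence rate. This paper replaces both by two short moment calculations. We assume i.i.d. data, a bounded symmetric kernel of compact support, slightly more than four error moments, and local regularity at a point of positive density. Asymptotic normality then holds around an explicit deterministic centre whenever $h\to0$, $nh^d\to\infty$ and $nh^{d+8}\to0$. The centre can be replaced by its second-order expansion, as in the original statement, if $nh^{d+6}\to0$ or if the density and variance function have one more order of smoothness. A counterexample shows that some such condition is necessary. The same calculations give the other four theorems, with two bias constants corrected. The bootstrap theorem requires the mean residual to vanish asymptotically, which the original assumptions ensure for nonnegative kernels.

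**KEYWORDS** Nonparametric Regression; Standard Errors; Squared Residuals; Wild Bootstrap

**MATHEMATICS SUBJECT CLASSIFICATION** 62G08; 62G20

## 1. Introduction

Let $(Y_i,X_i)$, $i=1,\dots,n$, be independent and identically distributed (i.i.d.) observations from the model

$$Y_i=m_0(X_i)+\epsilon_i,\qquad E[\epsilon_i\mid X_i]=0,\qquad E[\epsilon_i^2\mid X_i]=\sigma^2(X_i), \tag{1.1}$$

where $X_i\in\mathbb R^d$ has density $f$. Let $\hat m$ be the Nadaraya-Watson (NW) estimator with kernel $K$ and bandwidth $h=h_n$, and put $N=nh^d$. The asymptotic variance of $\sqrt N\hat m(x)$ is $v(x)=\sigma^2(x)f(x)^{-1}\int K^2$. Chu, Jacho-Chávez and Linton (2020), henceforth CJL, study five estimators of $v(x)$ built from the residuals $\hat\epsilon_i=Y_i-\hat m(X_i)$, with a single bandwidth used at every stage. Their main theorem, Theorem 1, gives the limiting distribution of the Eicker-White type estimator.

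The difficulty is that $\hat m$ depends on the errors that the residuals are meant to imitate. CJL handle this by placing $\hat m$ in a function class of controlled entropy and bounding an empirical process over that class (their Lemma 1). They also need a rate for $\max_i|\hat m(X_i)-m_0(X_i)|$ (their Lemma 2).

Neither step is necessary. Only $O_p(N)$ observations lie near $x$, and on these the NW smoother is a matrix with entries of order $1/N$. Its trace and its Frobenius norm are therefore bounded. As a result, fitting the mean changes a local sum of squared errors by only $O_p(1+Nh^4)$, whereas that sum fluctuates on the scale $\sqrt N$. What remains is a smooth function of two i.i.d. averages. Apart from elementary inequalities, the proof of Theorem 1 uses only Taylor's formula, Lyapunov's central limit theorem (CLT) and the delta method.

The assumptions also become weaker. We need no exponential moments and no smoothness of the kernel, and $N$ may diverge arbitrarily slowly. The original statement does need one repair. For the largest bandwidths that CJL allow, a bias term of order $h^3$ can matter, and their theorem is then false as printed. We cover their whole bandwidth range with an exact centre, and determine when their centre may be used instead.

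### 1.1. Literature Review

Hall and Carroll (1989) showed that estimating a sufficiently smooth mean does not affect the rate at which the variance function can be estimated. Ruppert et al. (1997) expressed the residuals through the smoother matrix in order to compute conditional biases and variances. Fan and Yao (1998) proved a CLT for local linear smoothing of squared residuals with dependent data, using uniform convergence and a U-statistic projection. Calonico et al. (2018) emphasized working with fixed-$n$ quantities in place of their limits, as we do for the centre.

The closest argument we know is that of Lian (2008), who obtains rates for a kernel variance estimator with functional regressors. He bounds the cross term between the errors and the fitted values by conditional moments. Our Lemma 2 is a finite-sample form of that calculation, in the matrix language of Ruppert et al. (1997), and we claim no novelty for the idea. Lian's proof still imports a uniform convergence rate for $\hat m$, with its logarithmic factor, and gives no limiting distribution. Here a single fourth-moment bound, summed over the design points near $x$, controls both the random denominators and the smoothing bias. No supremum over a continuum or over a function class has to be estimated.

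Section 2 recalls the estimators, Section 3 states the results, Section 4 gives the counterexample, and Section 5 concludes. Appendix A proves the theorems from three short lemmas, which are proved in Appendix B.

## 2. Estimators of $v(x)$

Fix $x$, write $\mu_k=\int K^k$, and let

$$\hat f(z)=\frac1N\sum_{j}K\Big(\frac{X_j-z}{h}\Big),\qquad w_j(z)=\frac{K((X_j-z)/h)}{N\hat f(z)},\qquad \hat m(z)=\sum_jw_j(z)Y_j .$$

A ratio with zero denominator is read as zero. With $K_{ij}=K((X_j-X_i)/h)$, put

$$\hat\sigma^2=\sum_iw_i(x)\hat\epsilon_i^2,\qquad \hat\sigma_{-i}^2=\frac{\sum_{j\ne i}K_{ij}\hat\epsilon_j^2}{\sum_{j\ne i}K_{ij}} .$$

The first four estimators of CJL are

$$\hat v_1=N\sum_iw_i^2(x)\hat\epsilon_i^2,\qquad \hat v_2=\frac{\mu_2\hat\sigma^2}{\hat f(x)},\qquad \hat v_3=\hat\sigma^2N\sum_iw_i^2(x),\qquad \hat v_4=N\sum_iw_i^2(x)\hat\sigma_{-i}^2 .$$

The fifth uses the wild bootstrap. Let $\bar\epsilon=n^{-1}\sum_i\hat\epsilon_i$ and $\tilde\epsilon_i=\hat\epsilon_i-\bar\epsilon$. Draw i.i.d. multipliers $V_i$, independent of the data, with mean zero, variance one and $\kappa=EV_i^4-1<\infty$. Set $Y_i^*=\hat m(X_i)+V_i\tilde\epsilon_i$ and $\hat\epsilon_i^*=Y_i^*-\sum_jw_j(X_i)Y_j^*$, and define

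$$\hat v_5^*=N\sum_iw_i^2(x)\hat\epsilon_i^{*2},\qquad \hat v_5=N\sum_iw_i^2(x)\tilde\epsilon_i^2 .$$

## 3. Main Results

The letter $C$ denotes constants that do not depend on $n$. We write $g\in C^{k,1}$ if $g$ has Lipschitz derivatives of order $k$ on a neighbourhood of $x$.

**Assumption 3.1.** $K$ is bounded and measurable, $K(-u)=K(u)$, $\int K=1$, and $K(u)=0$ for $\|u\|>R$.

**Assumption 3.2.** For some $\delta>0$, $E[|\epsilon_1|^{4+2\delta}\mid X_1=z]$ is bounded for $z$ near $x$. Also, $x$ is a Lebesgue point of $q(z)=E[\epsilon_1^4\mid X_1=z]$, that is, $\int_{\|u\|\le1}|q(x+tu)-q(x)|\,du\to0$ as $t\to0$.

**Assumption 3.3.** $f(x)>0$, $m_0\in C^{1,1}$, and $f,\sigma^2\in C^{2,1}$.

**Assumption 3.4.** The bandwidths are nonrandom, $h\to0$, $N\to\infty$ and $Nh^8\to0$.

These follow from Assumptions 3.1–3.7 of CJL, apart from two conditions on the point $x$ that are implicit there. Their formulas divide by $f(x)$, so it must be positive. They also involve the value $q(x)$ of a function defined only almost everywhere, so some regularity of $q$ at $x$ is needed. The Lebesgue condition holds at every continuity point of $q$ and, under their assumptions, at almost every point.

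To describe the centres, define the following functions of $z$ near $x$, for $k=1,2$:

$$P_kg(z)=\int K^k(u)g(z+hu)\,du,\qquad D_kg(z)=\frac12\int K^k(u)\,u^\top\nabla^2g(z)u\,du,$$

$$\sigma_h^2=\frac{P_1(\sigma^2f)}{P_1f},\qquad \gamma=D_1(\sigma^2f)-\sigma^2D_1f .$$

The centres and bias constants, all evaluated at $x$, are

$$\begin{aligned}
v_{h,1}&=\frac{P_2(\sigma^2f)}{(P_1f)^2}, &\qquad \beta_1&=\frac{D_2(\sigma^2f)-2\mu_2\sigma^2D_1f}{f^2},\\
v_{h,2}&=\frac{\mu_2\sigma_h^2}{P_1f}, & \beta_2&=\frac{\mu_2(\gamma-\sigma^2D_1f)}{f^2},\\
v_{h,3}&=\frac{\sigma_h^2P_2f}{(P_1f)^2}, & \beta_3&=\frac{\mu_2\gamma+\sigma^2(D_2f-2\mu_2D_1f)}{f^2},\\
v_{h,4}&=\frac{P_2(\sigma_h^2f)}{(P_1f)^2}, & \beta_4&=\beta_1+\frac{\mu_2\gamma}{f^2}.
\end{aligned}$$

The limiting variances, also evaluated at $x$, are

$$s_l=\frac{(q-\sigma^4)\int L_l^2+\sigma^4\int H_l^2}{f^3}\quad(l=1,\dots,4),\qquad s_5=\frac{\kappa\mu_4q}{f^3},$$

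where

$$L_1=K^2,\quad L_2=L_3=\mu_2K,\quad L_4=K^2*K,\qquad H_1=H_3=H_4=K^2-2\mu_2K,\quad H_2=-\mu_2K .$$

We number the theorems as CJL do.

**Theorem 1.** *Under Assumptions 3.1–3.4,*

$$\sqrt N(\hat v_1-v_{h,1})\xrightarrow{d}\mathcal N(0,s_1),\qquad v_{h,1}=v(x)+h^2\beta_1+O(h^3),$$

*and the remainder is $O(h^4)$ if $f,\sigma^2\in C^{3,1}$. The convergence*

$$\sqrt N\big(\hat v_1-v(x)-h^2\beta_1\big)\xrightarrow{d}\mathcal N(0,s_1) \tag{3.1}$$

*holds if and only if $\sqrt N(v_{h,1}-v(x)-h^2\beta_1)\to0$. In particular, it holds if $Nh^6\to0$ or if $f,\sigma^2\in C^{3,1}$.*

**Theorems 2, 3 and 4.** *Under Assumptions 3.1–3.4, all conclusions of Theorem 1 hold with $(\hat v_1,v_{h,1},\beta_1,s_1)$ replaced by $(\hat v_l,v_{h,l},\beta_l,s_l)$, for $l=2,3,4$ respectively.*

**Theorem 5.** *Under Assumptions 3.1–3.4, if $\bar\epsilon=o_p(1)$, then the conditional law of $\sqrt N(\hat v_5^*-\hat v_5)$ given the data converges weakly to $\mathcal N(0,s_5)$, in probability. The condition on $\bar\epsilon$ holds if $K\ge0$ and, on all of $\mathbb R^d$, $f$ is continuous, $\sigma^2$ is bounded, and $m_0$ is bounded and Lipschitz.*

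Display (3.1) is CJL's Theorem 1. The condition $Nh^6\to0$ covers the usual choice $h\propto n^{-1/(d+4)}$. Section 4 shows that (3.1) does not follow from their assumptions alone.

Since $q=\sigma^4(m_4+1)$ in CJL's notation, the five variances agree with theirs, as do $\beta_1$ and $\beta_2$. The other two bias constants differ from the printed ones:

- Their $\beta_3$ carries an extra factor $\mu_2$ on the term $\sigma^2(D_2f-2\mu_2D_1f)$.
- Their $\beta_4$ has $fD_1\sigma^2$ in place of $\gamma$. This omits the design bias of the inner smoother, $\gamma-fD_1\sigma^2=\int K(u)(u^\top\nabla f)(u^\top\nabla\sigma^2)\,du$.

The global conditions on $f$, $\sigma^2$ and $m_0$ in Theorem 5 are among CJL's assumptions. They do not list $K\ge0$, although they presuppose it when they describe all their estimators as positive. For kernels that change sign, we prove Theorem 5 only under the hypothesis $\bar\epsilon=o_p(1)$. Theorems 1–4 need no sign condition.

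## 4. A Counterexample

Take $d=1$, $x=0$, $h=n^{-1/8}$, $X_i\sim\mathcal N(0,1)$ and $m_0=0$. Let $\epsilon_i$ be $\sigma(X_i)$ times an independent fair sign, where

$$\sigma^2(z)=1+|z|^3e^{-z^2}.$$

Let $K$ be a smooth, symmetric, compactly supported density with $K(0)>0$. The errors are bounded and $(\sigma^2)''$ is Lipschitz, so CJL's Assumptions 3.1–3.6 hold.

In their bandwidth Assumption 3.7, take $p=8$, $\alpha=1/4$, $\rho=7/32$, $\alpha_m=1/2$ and $\alpha_\eta=1/8$. Its first part follows by substitution. In its second part $\delta_n=h$, and the requirements become $\xi_nh^{5/4}\to0$ and $\xi_nh^{3/8}\log n=o(n^{7/16})$. Both hold for $\xi_n=n^{1/8}$.

This is the value of $\xi_n$ that they prescribe when $(\hat m-E\hat m)''$ is $O(n^{1/4})$ on compact intervals. To check that bound, cover a neighbourhood of such an interval by $O(1/h)$ cells of length $ch$, with $c$ small. By Chebyshev's inequality, with probability $1-O(1/(Nh))$ every cell count lies between two fixed positive multiples of $N$. Then $\hat f$ is bounded below, and the $k$th derivatives of $\hat f$ and $\hat m\hat f$ are $O(h^{-k})$ for $k\le2$. Hence $\hat m''=O(h^{-2})=O(n^{1/4})$, while $E\hat m=0$.

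Our assumptions hold too. The term $|z|^3e^{-z^2}$ affects neither $v(0)$ nor $\beta_1$. Treating the two terms of $\sigma^2$ separately in $v_{h,1}$ therefore gives

$$v_{h,1}=v(0)+h^2\beta_1+\frac{h^3}{f(0)}\int|u|^3K^2(u)\,du+O(h^4).$$

Since $\sqrt Nh^3=n^{1/16}$, Theorem 1 shows that the left side of (3.1) tends to $+\infty$ in probability.

## 5. Conclusions

Under Assumptions 3.1–3.4, the limit theory of these standard errors reduces to one estimate: local weighted sums of squared residuals and of squared errors differ by $O_p(1+Nh^4)$. Two moment calculations prove it, and they also handle the doubly smoothed estimator and, when the mean residual vanishes, the wild bootstrap. The argument uses independence and nonrandom bandwidths. We make no claim for time series or for data-driven bandwidths.

## A. Proof of Main Theorems

Write $U_i=(X_i-x)/h$ and $\zeta_i=\epsilon_i^2-\sigma^2(X_i)$. For a fixed integer $r\ge1$, let $I_r=\{i:\|U_i\|\le rR\}$, so that $E|I_r|=O(N)$. For a vector $a$, put $\|a\|_I^2=\sum_{i\in I}a_i^2$. The *design* is $(X_1,\dots,X_n)$. We take $n$ large enough for the local assumptions to apply. Bounds on conditional moments are turned into bounds in probability by the conditional Markov inequality.

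**Proof of Theorem 1.** With $W_{ij}=w_j(X_i)$, we have $\hat\epsilon_i=\epsilon_i-\Delta_i$, where

$$\Delta_i=\hat m(X_i)-m_0(X_i)=b_i+\sum_jW_{ij}\epsilon_j,\qquad b_i=\sum_jW_{ij}m_0(X_j)-m_0(X_i).$$

Only $r=1$ is needed for this theorem; the later proofs use $r=2$.

*Step 1: the smoother.* Lemma 1 with $G=1$ and the continuity of $f$ give

$$\max_{i\in I_r}|\hat f(X_i)-f(x)|=o_p(1). \tag{A.1}$$

Hence, with probability tending to one, for all $i\in I_r$ and all $j$,

$$|W_{ij}|\le \frac CN,\qquad |b_i|\le C\Big|\frac1N\sum_jK_{ij}\{m_0(X_j)-m_0(X_i)\}\Big|. \tag{A.2}$$

Apply Lemma 1 again, with $G(z,y)=m_0(y)-m_0(z)$. The integral appearing there equals $\int K(u)\{hf(X_i)u^\top\nabla m_0(X_i)+O(h^2)\}\,du$, which is $O(h^2)$ uniformly on $I_r$ because $K$ is symmetric. Thus $|b_i|\le C(|S_i|+h^2)$, and Assumption 3.4 gives

$$\|b\|_{I_r}^2=O_p(1+Nh^4)=o_p(\sqrt N). \tag{A.3}$$

*Step 2: from residuals to errors.* If $i\in I_r$, then $W_{ij}=0$ for $j\notin I_{r+1}$. Condition on the design and apply Lemma 2 with $I=I_r$, $J=I_{r+1}$ and $e=\epsilon$. Here $\tau\le C$, and $M=O_p(1)$ by (A.2). For any functions $a_i$ of the design with $\max_{I_r}|a_i|=O_p(1)$, we obtain

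$$\|\Delta\|_{I_r}^2+\Big|\sum_{i\in I_r}a_i(\hat\epsilon_i^2-\epsilon_i^2)\Big|=O_p(1+Nh^4)=o_p(\sqrt N). \tag{A.4}$$

*Step 3: the limit.* For $k=1,2$, let

$$A_k=\frac1N\sum_iK^k(U_i)\epsilon_i^2,\qquad B_k=\frac1N\sum_iK^k(U_i).$$

Their means are $P_k(\sigma^2f)(x)\to\mu_k\sigma^2(x)f(x)$ and $P_kf(x)\to\mu_kf(x)$. By Lemma 3, each is within $O_p(N^{-1/2})$ of its mean. Taking $a_i=K^2(U_i)$ in (A.4) gives $\hat v_1=A_2/B_1^2+o_p(N^{-1/2})$. Linearizing this ratio at the means,

$$\hat v_1-v_{h,1}=\frac{T-ET}{f^2(x)}+o_p(N^{-1/2}),\qquad T=A_2-2\mu_2\sigma^2(x)B_1. \tag{A.5}$$

Lemma 3 applies to $T$ with $L=K^2$ and $\psi_n(u)=K^2(u)\sigma^2(x+hu)-2\mu_2\sigma^2(x)K(u)$. Since $\psi_n\to\sigma^2(x)H_1$ uniformly, $\sqrt N(\hat v_1-v_{h,1})\xrightarrow{d}\mathcal N(0,s_1)$.

*Step 4: the centre.* The odd moments of $K^k$ vanish. For $g\in C^{2,1}$, Taylor's formula therefore gives, uniformly near $x$,

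$$P_kg=\mu_kg+h^2D_kg+O(h^3), \tag{A.6}$$

with remainder $O(h^4)$ if $g\in C^{3,1}$. Substituting into $v_{h,1}$ gives its expansion. Finally, a deterministic shift preserves a weak limit if and only if the shift tends to zero, which is the criterion for (3.1). ∎

**Proof of Theorems 2 and 3.** By (A.4) with $a_i=K(U_i)$, up to $o_p(N^{-1/2})$ we have $\hat v_2=\mu_2A_1/B_1^2$ and $\hat v_3=A_1B_2/B_1^3$. At the means these ratios equal $v_{h,2}$ and $v_{h,3}$. Linearization gives the analogue of (A.5) with, respectively,

$$T=\mu_2A_1-2\mu_2\sigma^2(x)B_1,\qquad T=\mu_2A_1+\sigma^2(x)B_2-3\mu_2\sigma^2(x)B_1 .$$

Lemma 3 applies with $L=L_l$ and $\psi=\sigma^2(x)H_l$. The centres are expanded by (A.6) and its consequence

$$\sigma_h^2=\sigma^2+h^2\gamma/f+O(h^3). \tag{A.7}$$

This holds uniformly near $x$, with remainder $O(h^4)$ if $f,\sigma^2\in C^{3,1}$. ∎

**Proof of Theorem 4.** Put $\hat f_{-i}=\hat f(X_i)-K(0)/N$. We work on the event, of probability tending to one, that $B_1$ and all $\hat f_{-i}$, $i\in I_1$, exceed $f(x)/2$. Exchanging the order of summation,

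$$B_1^2\hat v_4=\frac1N\sum_{j\in I_2}a_j\hat\epsilon_j^2,\qquad a_j=\frac1N\sum_{i\ne j}\frac{K^2(U_i)K_{ij}}{\hat f_{-i}} .$$

By (A.1) and $|I_1|=O_p(N)$, replacing $\hat f_{-i}$ by $f(x)$ and including the term $i=j$ changes $a_j$ by $o_p(1)$, uniformly in $j$. Lemma 1 with $G(z,y)=K^2((y-x)/h)$ then gives

$$\max_{j\in I_2}|a_j-L_4(U_j)|=o_p(1).$$

So (A.4) allows us to replace $\hat\epsilon_j^2$ by $\epsilon_j^2=\zeta_j+\sigma^2(X_j)$. We treat these two parts in turn.

Given the design, $\sum_j\{a_j-L_4(U_j)\}\zeta_j$ has mean zero and variance $o_p(N)$. It is therefore $o_p(\sqrt N)$.

Next use Lemma 1 with $G(z,y)=\{\sigma^2(y)-\sigma_h^2(z)\}/h$. This function is bounded on the required set by (A.7), and its integral in that lemma is zero by the definition of $\sigma_h^2$. By the Cauchy-Schwarz inequality,

$$\sum_ja_j\sigma^2(X_j)-\sum_iK^2(U_i)\sigma_h^2(X_i)=h\sum_{i\in I_1}\frac{K^2(U_i)}{\hat f_{-i}}\{S_i+O(N^{-1})\}=O_p(h\sqrt N).$$

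Hence $\hat v_4=A/B_1^2+o_p(N^{-1/2})$, where

$$A=\frac1N\sum_i\{L_4(U_i)\zeta_i+K^2(U_i)\sigma_h^2(X_i)\},\qquad EA=P_2(\sigma_h^2f)(x).$$

Step 3 above, with $A$ in place of $A_2$, gives the limit $\mathcal N(0,s_4)$.

By (A.7), $P_2(\sigma_h^2f)=P_2(\sigma^2f)+h^2P_2\gamma+O(h^3)$. Also $P_2\gamma=\mu_2\gamma+O(h)$, because $\gamma$ is Lipschitz. This yields $\beta_4$. If $f,\sigma^2\in C^{3,1}$, then $\gamma\in C^{1,1}$, and both remainders gain a factor $h$. ∎

**Proof of Theorem 5.** Put $e_i=V_i\tilde\epsilon_i$. Then

$$\hat\epsilon_i^*=e_i-b_i^*-\sum_jW_{ij}e_j,\qquad b_i^*=b_i+\sum_jW_{ij}\Delta_j-\Delta_i .$$

By (A.2)–(A.4) and the Cauchy-Schwarz inequality, $\|b^*\|_{I_1}\le\|b\|_{I_1}+O_p(1)\|\Delta\|_{I_2}=o_p(N^{1/4})$. Moreover,

$$\Big\{\sum_{i\in I_2}(\tilde\epsilon_i-\epsilon_i)^4\Big\}^{1/4}\le\|\Delta\|_{I_2}+|I_2|^{1/4}|\bar\epsilon|=o_p(N^{1/4}). \tag{A.8}$$

Since $E\sum_{I_2}|\epsilon_i|^{4+2\delta}=O(N)$, we have $\max_{I_2}|\epsilon_i|=o_p(N^{1/4})$, and so $\tau=\max_{I_2}|\tilde\epsilon_i|=o_p(N^{1/4})$. Lemma 2, applied conditionally on the data with $I=I_1$ and $J=I_2$, now gives

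$$\sqrt N(\hat v_5^*-\hat v_5)=B_1^{-2}\sum_ic_i(V_i^2-1)+R_n^*,\qquad c_i=N^{-1/2}K^2(U_i)\tilde\epsilon_i^2,$$

where $E[|R_n^*|\mid\text{data}]=o_p(1)$ and $\max_ic_i=o_p(1)$.

The average $N^{-1}\sum_iK^4(U_i)\epsilon_i^4$ has mean tending to $\mu_4q(x)f(x)$. For each $t>0$, its part with $|\epsilon_i|\le t$ has variance $O(t^8/N)$, and the remaining part has mean $O(t^{-2\delta})$. It therefore converges in probability to $\mu_4q(x)f(x)$. By (A.8) and Minkowski's inequality, so does $\sum_ic_i^2$.

Every subsequence has a further subsequence along which these limits, and $B_1\to f(x)$, hold almost surely. The variables $V_i^2-1$ are i.i.d. with mean zero and variance $\kappa$, so $\max_ic_i\to0$ gives Lindeberg's condition along it. The limit is $\mathcal N(0,s_5)$, which proves the first assertion.

For the second, write $\bar\epsilon=n^{-1}\sum_i\epsilon_i-n^{-1}\sum_i\Delta_i$. By the law of large numbers and exchangeability, it suffices to show that $E\Delta_1^2\to0$. If $\hat f(X_1)>0$, the $W_{1j}$ are probability weights, so $|b_1|\le Ch$ and $\sum_jW_{1j}^2\le\min\{1,C/(N\hat f(X_1))\}$. Otherwise $|\Delta_1|\le\sup|m_0|$. In both cases,

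$$E[\Delta_1^2\mid\text{design}]\le Ch^2+\frac{C}{1+N\hat f(X_1)} .$$

By Chebyshev's inequality given $X_1$, we have $\hat f(X_1)\to f(X_1)$ in probability, and $f(X_1)>0$ almost surely. Bounded convergence completes the proof. ∎

## B. Auxiliary Lemmas

Assumptions 3.1–3.4 are in force in Lemmas 1 and 3.

**Lemma 1.** *Fix $r$. Let $G=G_n$ be nonrandom measurable functions with $|G(z,y)|\le C$ whenever $\|z-x\|\le rRh$ and $\|y-z\|\le Rh$. For $i\in I_r$, put*

$$S_i=\frac1N\sum_jK_{ij}G(X_i,X_j)-\int K(u)G(X_i,X_i+hu)f(X_i+hu)\,du .$$

*Then $\max_{i\in I_r}|S_i|=o_p(1)$ and $\|S\|_{I_r}=O_p(1)$.*

**Proof of Lemma 1.** Condition on $X_i$, with $i\in I_r$. The variables $K_{ij}G(X_i,X_j)$, $j\ne i$, are i.i.d., bounded, and nonzero with probability at most $Ch^d$. Their mean is $h^d$ times the integral above. Their centred versions $\xi_j$ thus have second and fourth moments at most $Ch^d$, and $NS_i=\sum_{j\ne i}\xi_j+O(1)$. Expanding the fourth power,

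$$E[(NS_i)^4\mid X_i]\le C\{1+nh^d+(nh^d)^2\}\le CN^2 .$$

Therefore $E\sum_{i\in I_r}S_i^4\le CN^{-2}E|I_r|=O(1/N)$. Both claims follow, since $\max_{I_r}S_i^4\le\sum_{I_r}S_i^4$ and $\|S\|_{I_r}^4\le|I_r|\sum_{I_r}S_i^4$. ∎

**Lemma 2.** *Let $I\subset J$ be finite sets of integers, and let $e_j$, $j\in J$, be independent with mean zero and variances at most $\tau^2$. For $i\in I$ and $j\in J$, let $a_i,b_i,W_{ij}$ be constants with $|a_i|\le1$ and $|W_{ij}|\le M/|J|$, where $M\ge1$. Put $\Delta_i=b_i+\sum_jW_{ij}e_j$. Then*

$$E\|\Delta\|_I^2\le\|b\|_I^2+M^2\tau^2,\qquad E\Big|\sum_{i\in I}a_i\{(e_i-\Delta_i)^2-e_i^2\}\Big|\le2\|b\|_I^2+7M^2\tau^2 .$$

**Proof of Lemma 2.** The first bound holds because $\sum_{i,j}W_{ij}^2\le M^2$. For the second, set $c_{ij}=a_iW_{ij}$ for $i\in I$ and $c_{ij}=0$ otherwise. Then

$$\sum_{i\in I}a_ie_i\Delta_i=\sum_{i\in I}a_ib_ie_i+\sum_ic_{ii}e_i^2+\sum_{i<j}(c_{ij}+c_{ji})e_ie_j .$$

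The middle sum has mean absolute value at most $M\tau^2$. The first and last sums each have orthogonal terms, so their $L^2$ norms are at most $\tau\|b\|_I$ and $\sqrt2M\tau^2$. Now use $(e_i-\Delta_i)^2-e_i^2=\Delta_i^2-2e_i\Delta_i$, the first bound, and $2\tau\|b\|_I\le\tau^2+\|b\|_I^2$. ∎

**Lemma 3.** *Let $L,\psi,\psi_n$ be bounded measurable functions vanishing outside a common ball, with $\psi_n\to\psi$ uniformly. Put $Z_i=L(U_i)\zeta_i+\psi_n(U_i)$. Then $N^{-1/2}\sum_i(Z_i-EZ_i)\xrightarrow{d}\mathcal N(0,\omega)$, where*

$$\omega=f(x)\Big[\{q(x)-\sigma^4(x)\}\int L^2+\int\psi^2\Big].$$

**Proof of Lemma 3.** Since $E[\zeta_1\mid X_1]=0$, we have $EZ_1=O(h^d)$ and, by Assumptions 3.2 and 3.3,

$$h^{-d}EZ_1^2=\int\big\{L^2(u)(q-\sigma^4)(x+hu)+\psi_n^2(u)\big\}f(x+hu)\,du\to\omega .$$

So the variance of the normalized sum tends to $\omega$. If $\omega=0$, Chebyshev's inequality suffices. Otherwise Lyapunov's CLT applies, because $nN^{-1-\delta/2}E|Z_1-EZ_1|^{2+\delta}=O(N^{-\delta/2})\to0$. ∎
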